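\documentclass[12pt,a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{mathtools,amssymb}
\usepackage{booktabs}
\usepackage{float}
\usepackage[margin=2.9cm]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\outf}{\operatorname{out}}
\newcommand{\inflow}{\operatorname{in}}
\newcommand{\Ham}{\operatorname{Ham}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hW}{\widehat W}
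\newcommand{\hU}{\widehat U}
\newcommand{\hV}{\widehat V}
\newcommand{\hP}{\widehat P}
\newcommand{\hc}{\widehat c}
\newcommand{\hx}{\widehat x}
\newcommand{\hy}{\widehat y}
\newcommand{\hpi}{\widehat\pi}
\newcommand{\tJ}{\widetilde J}
\newcommand{\bJ}{\overline J}
\newcommand{\cmin}{c_{\min}}
\newcommand{\cmax}{c_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}

\title[Convexity-free sampling bounds for inventory networks]
{Convexity-Free Near-Minimax Relative-Error Sample Complexity
for Inventory Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For single-item inventory control with linear costs, \citet{levi2007} obtain a
$(1+\eps)$-optimal policy from a number of samples that does not depend on the
demand laws. Their argument and its extensions rely on one-dimensional
convexity. We obtain such a guarantee for nonconvex, multidimensional systems,
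including setup costs, joint replenishment, multi-echelon networks, and lost
sales with lead times. For a network with $d$ stock positions, $T$ periods, and
ratio $\varrho$ between the extreme unit holding and shortage costs, empirical
dynamic programming needs $\widetilde O(d\varrho T/\eps^2)$ samples per period.
Demands need only be independent across periods and have finite means. The
proof adapts a variance self-bound from CVaR reinforcement learning to the
value gap between two coupled trajectories. A lower bound for joint
replenishment matches the rate in $d$, $\varrho$, $T$, and $\eps$ up to
logarithms. For one item with setup costs and capacities, a discretized version
runs in polynomial time.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

A sampling-based inventory policy is computed from past demands and is judged
by the ratio of its expected cost to the optimum under the true demand laws.
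For one item with linear costs and independent demands, \citet{levi2007} bring
this ratio to $1+\eps$ with a sample size that is the same for all demand laws.
\citet{cheung2019} add order capacities, and \citet{zhang2025} treat serial
systems. All three arguments rest on base-stock structure. Each decision is
determined by the root of a monotone function of one variable, a marginal
cost, which can be estimated even when the cost itself cannot. A setup cost
destroys this monotonicity. Joint replenishment, distribution networks, and
lost sales with lead times do not reduce to one variable. For these models we
know of no earlier distribution-free relative guarantee at any sample size,
even for the single-item setup-cost model of \citet{scarf1960}.

We prove such a guarantee for all of these models and determine the sample
complexity of the network class up to logarithms. The difficulty is that a
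demand too rare to appear in the sample can account for most of the optimal
cost. Costs therefore cannot be estimated to relative accuracy, and their
variances may be infinite.

Our starting point is the self-bound of \citet{chen2026} for CVaR
reinforcement learning. There, optimality of the selected budget against one
feasible alternative bounds the mean shortfall by the risk level $\tau$ plus an
estimation width. The variance is at most the range times this mean, so no
quantile has to be located. We use the same reasoning to avoid locating an
optimal decision. Run the learned policy and a comparator on the same demands.
Let $\Delta_t$ be the distance between their decisions and $G_t$ the difference
between their estimated costs-to-go. The quantity to control is
\[
  \sum_{t=1}^T\E\bigl[\Var(G_t\mid\cF_t)\,\ind\{\Delta_t\le r\}\bigr].
\]
Because the learned decisions are empirically optimal, the total drift of
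$G_t$ is at most a constant times the comparator's cost plus an estimation
width. The displayed sum is at most twice this drift times the bound on $|G_t|$
at distance $r$. Neither step uses convexity of the model.

\paragraph{Contribution.}
Theorem~\ref{thm:main} gives a relative guarantee for empirical dynamic
programming in any $d$-dimensional additive-noise system with a finite
condition number $\kappa$, defined in Section~\ref{sec:model}. The sample size
is $\widetilde O(d\kappa/\eps^2)$ per period, and $1/\kappa$ plays the role of
$\tau$. Corollary~\ref{cor:networks} specializes it to inventory networks,
where the bound does not involve the setup, purchase, or shipping costs.
Theorem~\ref{thm:lower} shows that the product $d\kappa/\eps^2$ is necessary
already for joint replenishment. Corollary~\ref{cor:discrete} gives a
polynomial-time sampling scheme for capacitated lot-sizing with setup costs.

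\begin{table}[H]
  \caption{Samples per period for relative error $\eps$ at a fixed cost ratio,
  up to logarithms. The first two rates are as summarized by \citet{xie2024}.}
  \label{tab:comparison}
  \centering
  \small
  \begin{tabular}{@{}lll@{}}
    \toprule
    Result & Model & Samples \\
    \midrule
    \citet{levi2007} & one item, linear costs & $O(T^5/\eps^2)$ \\
    \citet{cheung2019} & the same, with capacities & $O(T^6/\eps^2)$ \\
    Corollary~\ref{cor:networks} & networks, nonconvex costs
      & $O(dT/\eps^2)$ \\
    Theorem~\ref{thm:lower} & joint replenishment & $\Omega(dT/\eps^2)$ \\
    \bottomrule
  \end{tabular}
\end{table}

\subsection{Related work}

For one period, \citet{levi2015} obtain linear dependence on the cost ratio,
and \citet{cheung2019} show that it is necessary. \citet{xie2024},
\citet{qin2026}, and \citet{han2026} study additive error for one item with
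bounded demands. Setup costs are treated in the additive setting by
\citet{xie2024} and \citet{fan2024}. An additive bound does not give a relative
one, since the optimum can be arbitrarily small compared with the demand bound.
\citet{halman2012} approximate nonlinear lot-sizing given oracle access to the
distribution functions. \citet{halman2020} gives sample-based relative schemes
for one-dimensional monotone or convex dynamic programs, under assumptions on
the support of the noise. \citet{swamy2012} treat black-box multistage linear
programs with a fixed number of stages.

Several of our tools have earlier sources. Summing one-step variances inside a
Bernstein bound is standard in reinforcement learning
\citep{azar2013,wang2023}. \citet{charikar2005} handle rare, expensive
scenarios in two-stage problems by comparing cost differences. The telescoping
in Lemma~\ref{lem:self-bound} is a discrete Tanaka-type argument, close to the
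truncated square-function estimate of \citet{burkholder1973}. The geometric
grid in Corollary~\ref{cor:discrete} is in the spirit of \citet{halman2009}.

\section{Problem setting and algorithm}
\label{sec:setup}

\subsection{Model and objective}
\label{sec:model}

Fix a norm $\|\cdot\|$ on $\R^d$ and closed sets $\cX,\cD\subseteq\R^d$ with
$\cX-\cD\subseteq\cX$. The initial state $x_1\in\cX$ is given. In period
$t=1,\ldots,T$, the controller moves the state from $x_t$ to some $y_t\in\cX$
and pays $k_t(x_t,y_t)\in[0,\infty]$. A demand $D_t\in\cD$ then arrives, the
state becomes
\[
  x_{t+1}=y_t-D_t,
\]
and the controller pays $c_t(x_{t+1})\in[0,\infty)$. The cost functions are
known and Borel. Infinite values encode constraints, and every state has a move
of finite cost. The demands are independent across periods, with unknown laws
$P_t$. The coordinates of one demand vector may be arbitrarily dependent.

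A policy $\pi$ chooses $y_t$ measurably with respect to
$\cF_t:=\sigma(D_1,\ldots,D_{t-1})$. Its cost and the optimal cost are
\[
  J(\pi):=\E\sum_{t=1}^T\bigl[k_t(x_t,y_t)+c_t(x_{t+1})\bigr],
  \qquad
  J^*:=\inf_\pi J(\pi),
\]
and we assume $J^*<\infty$. The Bellman recursion starts from $V_{T+1}=0$ and
reads
\begin{equation}
  W_t=c_t+V_{t+1},
  \qquad
  V_t(x)=\inf_{y\in\cX}\bigl\{k_t(x,y)+\E W_t(y-D_t)\bigr\}.
  \label{eq:bellman}
\end{equation}
The system has \emph{condition number} $\kappa=M/m$ if $M\ge m>0$ and the
following hold.
\begin{enumerate}
  \item[(C1)] For all finitely supported demand laws, each $W_t$ is
  $M$-Lipschitz on $\cX$.
  \item[(C2)] The decisions $y_t,y_t'$ of any two policies $\pi,\pi'$, driven
  by the same demands, satisfy
  $m\sum_t\E\|y_t-y_t'\|\le J(\pi)+J(\pi')$.
  \item[(C3)] For each $t$ and an independent copy $D_t'$ of $D_t$, we have
  $m\,\E\|D_t-D_t'\|\le2J^*$.
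\end{enumerate}
Informally, one misplaced unit costs at least $m$ at once and at most $M$ over
the remaining horizon.

Our main instance is an \emph{inventory network}. Here $\cX=\cD=\R^d$ with the
$\ell_1$ norm. Each coordinate is a stock position, meaning one item at one
location or in one transit slot. In each period the controller chooses
purchases $q\in\R_+^d$ and shipments $f\in\R_+^{d\times d}$. Write
$\outf(f)_i=\sum_jf_{ij}$ and $\inflow(f)_j=\sum_if_{ij}$. Shipments must
satisfy $\outf(f)\le x^+$, and
\begin{equation}
  y=\Phi_t\bigl(x-\outf(f)\bigr)+\inflow(f)+q.
  \label{eq:network}
\end{equation}
The map $\Phi_t$ is $1$-Lipschitz. It can advance goods in transit, erase unmet
demand, or discard expired stock. The action costs $K_t(q,f)\in[0,\infty]$,
where $K_t$ is lower semicontinuous, nondecreasing in $f$, and finite at
$(0,0)$. Thus joint setup costs, quantity discounts, purchase batches, and
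shared capacities are allowed. We let $k_t(x,y)$ be the least cost of an action
leading from $x$ to $y$. Finally, $c_t$ is $\cmax$-Lipschitz and
$c_t(x)\ge\cmin\|x\|_1$, where $\cmin>0$. This holds when all unit holding and
shortage costs lie in $[\cmin,\cmax]$. Put $\varrho:=\cmax/\cmin$.

In the classical \emph{lead-time model}, goods in transit are free. There are
$N$ items and a lead time $L\ge1$. The state is $(z,p_1,\ldots,p_L)$, with all
blocks in $\R^N$. A purchase $q\in\R_+^N$ costs $K_t(q)$, with $K_t$ as above,
and leads to
\[
  y=\bigl(\varsigma(z)+p_1,\ p_2,\ldots,p_L,\ q\bigr).
\]
Here $\varsigma(z)=z$ under backlogging and $\varsigma(z)=z^+$ under lost
sales. Purchases that would arrive after period $T$ are not allowed. Demand
acts only on the first block. The cost $c_t$ depends only on that block and
satisfies the two bounds above as a function of it.

\begin{proposition}[Condition numbers]
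\label{prop:conditions}
Suppose the demands have finite means. An inventory network has condition
number $\varrho T$. The lead-time model has dimension $N(L+1)$ and condition
number $(2L+1)\varrho T$.
\end{proposition}

The verification is in Appendix~\ref{app:conditions}.

\subsection{Empirical dynamic programming}
\label{sec:algorithm}

We observe $n$ samples from each $P_t$, all mutually independent. Let $\hP_t$
be their empirical law, and write $Pg=\int g\,dP$. Set $\hV_{T+1}=0$ and, for
$t=T,\ldots,1$,
\begin{equation}
  \begin{aligned}
    \hW_t&:=\hc_t+\hV_{t+1},\\
    \hU_t(y)&:=\int\hW_t(y-z)\,\hP_t(dz),\\
    \hV_t(x)&:=\min_{y\in\cX}\bigl\{k_t(x,y)+\hU_t(y)\bigr\}.
  \end{aligned}
  \label{eq:empirical}
\end{equation}
The learned policy $\hpi$ moves to a minimizer in the last line. We assume that
a minimizer can be selected measurably in the state and the samples. In the two
inventory models the objective is lower semicontinuous and coercive in the
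action, so such a selection exists.

The choice $\hc_t=c_t$ is sample average approximation (SAA). To cover
discretization, we allow more. The recursion \eqref{eq:empirical} has
\emph{tolerance} $\beta$ if, for every $t$, the function $\hW_t$ is
$M$-Lipschitz, depends only on the samples of periods $t+1,\ldots,T$, and
\begin{equation}
  |\hc_t-c_t|\le\beta c_t .
  \label{eq:tolerance}
\end{equation}
By (C1), SAA has tolerance $0$.

\subsection{Auxiliary cost decomposition}

Fix $\eps\in(0,1]$, $\delta\in(0,1)$, and a tolerance $\beta\le\eps/8$. Also
fix a number $\bJ>J^*$ and a comparator $\pi$ with $J(\pi)\le\bJ$. These two
objects do not depend on the samples and are used only in the analysis.

From now on, $\E$ is the expectation over a fresh demand sequence, with the
samples held fixed. This sequence drives both $\hpi$, with trajectory
$(\hx_t,\hy_t)$, and $\pi$, with trajectory $(x_t,y_t)$. Let $\tJ$ be defined
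as $J$ is, but with $\hc_t$ in place of $c_t$, so that
$(1-\beta)J\le\tJ\le(1+\beta)J$. For $u,v\in\cX$, put
\[
  g_t^{u,v}(z):=\hW_t(u-z)-\hW_t(v-z),
\]
and define
\begin{equation}
  \begin{aligned}
    \Delta_t&:=\|\hy_t-y_t\|,
    &G_t&:=g_t^{\hy_t,y_t}(D_t),\\
    \sigma_t^2&:=\Var(G_t\mid\cF_t),
    \qquad&e_t&:=(P_t-\hP_t)\,g_t^{\hy_t,y_t}.
  \end{aligned}
  \label{eq:gap}
\end{equation}
Then $|G_t|\le M\Delta_t$. The estimation width and the comparator's empirical
suboptimality are
\[
  \cE:=\sum_{t=1}^T\E|e_t|,
  \qquad
  A_t:=k_t(x_t,y_t)+\hU_t(y_t)-\hV_t(x_t)\ge0.
\]
We use the parameters
\begin{equation}
  \eta:=\frac{\eps}{100},
  \qquad
  \Lambda:=\frac{8\kappa^2T}{\eta^2},
  \qquad
  \ell:=(d+1)\log\Lambda+\log\frac2\delta,
  \label{eq:parameters}
\end{equation}
and set
\[
  r_-:=\frac{\eta\bJ}{MT},
  \qquad
  r_+:=\frac{\Lambda r_-}{4}=\frac{2\kappa\bJ}{\eta m},
  \qquad
  \mathfrak D:=\sum_{t=1}^T\E\bigl[\sigma_t\ind\{\Delta_t<r_+\}\bigr].
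\]

\begin{proposition}[Auxiliary bounds]
\label{prop:auxiliary}
For every sample, $\cE$ is finite, the costs and estimated values along both
trajectories are integrable, and
\begin{equation}
  \tJ(\hpi)-\tJ(\pi)+\sum_{t=1}^T\E A_t=\sum_{t=1}^T\E e_t\le\cE.
  \label{eq:identity}
\end{equation}
If $n\ge3\kappa\ell/\eta$, then with probability at least $1-\delta$ over the
samples,
\begin{equation}
  \cE\le\sqrt{\frac{2\ell}{n}}\;\mathfrak D
  +6\eta m\sum_{t=1}^T\E\Delta_t+5\eta\bJ.
  \label{eq:width}
\end{equation}
\end{proposition}

The identity is a telescoping sum, and \eqref{eq:width} comes from Bernstein's
inequality on a net. Both are proved in Appendix~\ref{app:auxiliary}. Write
$Z:=\bJ+\cE$. Since $A_t\ge0$ and $\beta\le1/8$, \eqref{eq:identity} and (C2)
give
\begin{equation}
  J(\hpi)\le\frac{(1+\beta)\bJ+\cE}{1-\beta},
  \qquad
  m\sum_{t=1}^T\E\Delta_t\le J(\hpi)+\bJ\le3Z.
  \label{eq:cost}
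\end{equation}
It remains to control $\mathfrak D$. The range bound $\sigma_t\le M\Delta_t$
gives $\mathfrak D\le3\kappa Z$, and hence a sample size quadratic in $\kappa$.

\section{A self-bounding value gap}
\label{sec:self-bound}

The next lemma replaces one factor of the range by a mean cost.

\begin{lemma}[Value-gap self-bound]
\label{lem:self-bound}
For every sample and every $r>0$,
\begin{equation}
  \sum_{t=1}^T\E\bigl[\sigma_t^2\,\ind\{\Delta_t\le r\}\bigr]
  \le4Mr\bigl(\tJ(\pi)+\cE\bigr).
  \label{eq:self-bound}
\end{equation}
\end{lemma}

\begin{proof}
Let $H_t:=\hV_t(\hx_t)-\hV_t(x_t)$ and $\overline G_t:=\E[G_t\mid\cF_t]$. The
trajectories start together and $\hV_{T+1}=0$, so $H_1=H_{T+1}=0$. Since
$\hy_t$ attains the minimum in \eqref{eq:empirical} and
$\hU_t(\hy_t)-\hU_t(y_t)=\overline G_t-e_t$,
\begin{equation}
  \begin{aligned}
    H_t-\overline G_t&=k_t(\hx_t,\hy_t)-k_t(x_t,y_t)+A_t-e_t,\\
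    G_t-H_{t+1}&=\hc_t(\hx_{t+1})-\hc_t(x_{t+1}).
  \end{aligned}
  \label{eq:increments}
\end{equation}
The costs and the $A_t$ are nonnegative. The triangle inequality followed by
\eqref{eq:identity} therefore bounds the total drift:
\begin{align}
  \sum_{t=1}^T\E\bigl[|H_t-\overline G_t|+|G_t-H_{t+1}|\bigr]
  &\le\tJ(\hpi)+\tJ(\pi)+\sum_{t=1}^T\E A_t+\cE
  \notag\\
  &\le2\tJ(\pi)+2\cE.
  \label{eq:drift}
\end{align}

Now let
\[
  \varphi(a):=
  \begin{cases}
    a^2/(2Mr),&|a|\le Mr,\\
    |a|-Mr/2,&|a|>Mr.
  \end{cases}
\]
This function is convex and $1$-Lipschitz. On the $\cF_t$-measurable event
$\{\Delta_t\le r\}$, the variable $G_t$ stays in the quadratic part of
$\varphi$. Off this event, Jensen's inequality applies. Hence
\[
  \frac{\sigma_t^2\,\ind\{\Delta_t\le r\}}{2Mr}
  \le\E[\varphi(G_t)\mid\cF_t]-\varphi(\overline G_t).
\]
Because $\sum_t[\varphi(H_t)-\varphi(H_{t+1})]=0$, the expected sum of the
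right-hand sides equals
\[
  \sum_{t=1}^T\E\bigl[\varphi(H_t)-\varphi(\overline G_t)
  +\varphi(G_t)-\varphi(H_{t+1})\bigr].
\]
By the Lipschitz property, this is at most the left-hand side of
\eqref{eq:drift}. Multiplying by $2Mr$ proves the lemma.
\end{proof}

The lemma concerns the difference of two values, and this is essential. In a
network whose demand has infinite variance, $\hW_t(y-D_t)$ has infinite
variance for every $y$, whereas $G_t$ is conditionally bounded. The lemma also
asks nothing about the shape of the policies. The two trajectories may cross
repeatedly, as they do when setups are placed in different periods.

\begin{example}[A rare surplus]
\label{ex:surplus}
Take one item, $x_1=0$, free purchases, and $c_t(x)=|x|$, so that $M=T$. Let
$D_1=0$ with probability $1/(T+1)$ and $D_1=1$ otherwise, and let all later
demands vanish. SAA computes $\hW_1(x)=Tx^++x^-$. Every first order in $[0,1]$
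is optimal, and $J^*=T/(T+1)$. If $\hy_1=1$ and $y_1=0$, then $G_1=T$ with
probability $1/(T+1)$ and $G_1=-1$ otherwise. Its squared range is of order
$T^2$, but its variance is $T$. This is the order of $MJ^*$, so the dependence
on $M$ in \eqref{eq:self-bound} cannot be improved.
\end{example}

\section{Sample-complexity analysis}
\label{sec:analysis}

We apply the lemma once at each dyadic distance between $r_-$ and $r_+$.

\begin{proposition}[Cumulative standard deviation]
\label{prop:D}
For every sample,
\[
  \mathfrak D\le Z\sqrt{32\,\kappa\log_2\Lambda}.
\]
\end{proposition}

\begin{proof}
On $\{\Delta_t<r_+\}$, let $R_t$ be the smallest number $2^jr_-$, with $j\ge0$
an integer, that is at least $\Delta_t$. Since $r_+/r_-=\Lambda/4$, at most
$\log_2\Lambda$ values occur. Apply Lemma~\ref{lem:self-bound} at each of them
and use $\tJ(\pi)\le9\bJ/8$. This gives
\[
  \sum_{t=1}^T\E\Bigl[\frac{\sigma_t^2}{R_t}\ind\{\Delta_t<r_+\}\Bigr]
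  \le\frac92MZ\log_2\Lambda.
\]
Moreover, $R_t\le2\Delta_t+r_-$ and $Tr_-\le Z/m$. By \eqref{eq:cost},
\[
  \sum_{t=1}^T\E\bigl[R_t\ind\{\Delta_t<r_+\}\bigr]\le\frac{7Z}{m}.
\]
By the Cauchy--Schwarz inequality, $\mathfrak D^2$ is at most the product of
these two bounds.
\end{proof}

\begin{theorem}[Convexity-free relative guarantee]
\label{thm:main}
Consider a system of dimension $d$ and condition number $\kappa$. Let
$\eps\in(0,1]$ and $\delta\in(0,1)$, and define $\Lambda,\ell$ by
\eqref{eq:parameters}. Let $\hpi$ be computed by SAA, or by any empirical
recursion with tolerance $\beta\le\eps/8$, from
\begin{equation}
  n\ge\frac{6400\,\kappa\,\ell\log_2\Lambda}{\eps^2}
  \label{eq:main}
\end{equation}
samples per period. Then $J(\hpi)\le(1+\eps)J^*$ with probability at least
$1-\delta$. The right-hand side of \eqref{eq:main} is
\[
  O\!\left(\frac{\kappa}{\eps^2}\,\log\frac{2\kappa T}{\eps}
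  \left(d\log\frac{2\kappa T}{\eps}+\log\frac1\delta\right)\right).
\]
\end{theorem}

\begin{proof}
Condition \eqref{eq:main} implies $n\ge3\kappa\ell/\eta$, so \eqref{eq:width}
holds with probability at least $1-\delta$. On that event,
Proposition~\ref{prop:D} and \eqref{eq:cost} give
\[
  \cE
  \le Z\sqrt{\frac{64\kappa\ell\log_2\Lambda}{n}}+18\eta Z+5\eta Z
  \le\Bigl(\frac{\eps}{10}+\frac{23\eps}{100}\Bigr)Z
  \le\frac\eps3(\bJ+\cE).
\]
Since $\cE$ is finite and $\eps\le1$, it follows that $\cE\le\eps\bJ/2$. The
first inequality in \eqref{eq:cost} then yields
\[
  J(\hpi)\le\frac{1+5\eps/8}{1-\eps/8}\,\bJ\le(1+\eps)\bJ.
\]
Thus the event $\{J(\hpi)>(1+\eps)\bJ\}$ has probability at most $\delta$ for
every $\bJ>J^*$. The policy $\hpi$ does not depend on $\bJ$, and these events
increase to $\{J(\hpi)>(1+\eps)J^*\}$ as $\bJ\downarrow J^*$.
\end{proof}

Inserting Proposition~\ref{prop:conditions} gives the inventory bounds.

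\begin{corollary}[Networks and lead times]
\label{cor:networks}
For all demand laws with finite means, SAA is $(1+\eps)$-optimal with
probability at least $1-\delta$ from
\[
  \widetilde O\!\left(\frac{\varrho T\,(d+\log(1/\delta))}{\eps^2}\right)
\]
samples per period in every inventory network with $d$ positions. In the
lead-time model, with backlogging or lost sales, the same holds with
\[
  \widetilde O\!\left(\frac{\varrho TL\,(NL+\log(1/\delta))}{\eps^2}\right)
\]
samples per period. The hidden factor is at most a constant times
$\log^2(2\kappa T/\eps)$.
\end{corollary}

Exact dynamic programming need not be efficient. For one item, the tolerance in
Theorem~\ref{thm:main} permits a polynomial-time implementation.

\begin{corollary}[Lot-sizing in polynomial time]
\label{cor:discrete}
Consider one item with integer stock, orders, and demands, where the demands
have finite means. Let $c_t(x)=h_tx^++b_tx^-$ with $h_t,b_t\in[\cmin,\cmax]$.
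An order $0\le q\le B_t$ costs $F_t\ind\{q>0\}+v_tq$, where $F_t,v_t\ge0$ and
$B_t$ is a nonnegative integer or $\infty$. With the sample size
\eqref{eq:main} for $d=1$ and $\kappa=\varrho T$, one can compute a policy that
is $(1+\eps)$-optimal with probability at least $1-\delta$. The number of
arithmetic operations needed to compute it, or to evaluate it at a state, is
polynomial in $T$, $\varrho$, $1/\eps$, $\log(1/\delta)$, and the encoding
length of the data and the samples.
\end{corollary}

\begin{proof}
Take $\cX=\cD=\mathbb Z$, $M=T\cmax$, and $m=\cmin$. The proof of
Proposition~\ref{prop:conditions} is unchanged on $\mathbb Z$. We construct a
recursion with tolerance $\beta=\eps/8$.

We first describe the behavior at infinity. Put $\omega'_{T+1}=0$ and
$\omega_t=b_t+\omega'_{t+1}$, where $\omega_t'=\min\{v_t,\omega_t\}$ if
$B_t=\infty$ and $\omega_t'=\omega_t$ otherwise. Let
\[
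  W_t^\infty(x):=x^+\sum_{s\ge t}h_s+\omega_tx^-,
  \qquad
  V_t^\infty(x):=x^+\sum_{s\ge t}h_s+\omega_t'x^-.
\]
Then $W_t^\infty=c_t+V_{t+1}^\infty$. Let $\overline B$ be the largest finite
capacity and $\overline D_t$ the largest absolute value of a sample from a
period after $t$, with empty maxima equal to $0$. Set
\[
  C_t:=\max_sF_s+M(\overline D_t+\overline B).
\]

The period-$t$ grid consists of the integers $\pm a_j$, where $a_0=0$ and
\[
  a_{j+1}=a_j+\max\{1,\lfloor\beta a_j/\kappa\rfloor\},
\]
stopped at the first $a_j\ge2TC_t/(\beta m)$. Put
$W_t^\circ:=c_t+\hV_{t+1}$. Let $\hW_t$ interpolate $W_t^\circ$ linearly on the
grid and continue beyond it with the slopes of $W_t^\infty$. This defines
$\hc_t=\hW_t-\hV_{t+1}$ and uses only samples from periods after $t$.
Averaging, minimizing over $q$, and interpolating do not increase Lipschitz
constants. Hence $W_t^\circ$ and $\hW_t$ are $(T-t+1)\cmax$-Lipschitz.

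We check \eqref{eq:tolerance}, noting that $\hc_t-c_t=\hW_t-W_t^\circ$. The
error vanishes on the grid. If $x$ is an integer with $a_j<|x|<a_{j+1}$, it is
at most
\[
  M(a_{j+1}-a_j)\le\beta m|x|\le\beta c_t(x).
\]
For points beyond the grid, we claim that $W_t^\circ$ and $\hW_t$ are both
uniformly within $(T-t)C_t$ of $W_t^\infty$. We have
$W_T^\circ=W_T^\infty$. The bound passes from $W_t^\circ$ to $\hW_t$ because
$W_t^\infty$ is affine on each side of the grid point $0$. Averaging over
$\hP_t$ adds an error of at most $M\overline D_{t-1}$. Applying the ordering
step to $W_t^\infty$ gives $V_t^\infty$ up to an error $F_t$ if $B_t=\infty$,
and up to $MB_t$ otherwise. Since $C_t\le C_{t-1}$, the claim follows by
backward induction. Beyond the grid the error is therefore at most
$2TC_t\le\beta m|x|$, and Theorem~\ref{thm:main} applies.

The grid has $O\bigl(\kappa\beta^{-1}\log(2+TC_t/(\beta m))\bigr)$ points. The
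function $\hU_t$ is piecewise linear, with at most $n$ times as many
breakpoints, all integers, and its last slope is positive. The minimum defining
$\hV_t(x)$ is thus attained at $x$, at $x+B_t$ if $B_t<\infty$, or at a
breakpoint. Enumerating these candidates gives the operation count.
\end{proof}

\section{Discussion}
\label{sec:discussion}

If the items are ordered separately, one can apply
Corollary~\ref{cor:networks} to each of them, and the dimension enters only
through a union bound. Joint setup costs change this. Call an inventory network
a \emph{joint replenishment problem} if it has no shipments, $\Phi_t$ is the
identity, and a purchase $q$ costs $F_t(\operatorname{supp}q)$. Here $F_t$ is a
nondecreasing set function with values in $[0,\infty]$ and
$F_t(\varnothing)=0$.

\begin{theorem}[Lower bound for joint replenishment]
\label{thm:lower}
Let $d\ge4$, $T\ge3$, $\varrho\ge1$, $0<\eps\le1/140$, and
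$0<\delta\le1/16$. Consider joint replenishment problems with $d$ items, unit
holding cost $1$, and unit backlog cost $\varrho$. Suppose a possibly
randomized algorithm uses $n$ samples per period and returns a
$(1+\eps)$-optimal policy with probability at least $1-\delta$, for all such
problems with demands in $\{0,1\}^d$. Then
\[
  n\ge c\,\frac{\varrho T\,(d+\log(1/\delta))}{\eps^2}
\]
for a universal constant $c>0$.
\end{theorem}

Appendix~\ref{app:lower} contains the proof. Together with
Corollary~\ref{cor:networks}, the theorem determines the sample complexity of
inventory networks with $d\ge4$ within a factor $O(\log^2(\varrho T/\eps))$.
For smaller $d$, take one item with holding cost $\varrho$, backlog cost $1$,
free purchases, and no demand after period~1. This is a newsvendor problem with
cost ratio $\varrho T$. The lower bound of \citet{cheung2019}, of order the
cost ratio over $\eps^2$ at fixed confidence, then matches our rate up to
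logarithms.

The horizon enters polynomially only through $M$. Suppose that stock can also
be bought or scrapped at unit price $v$ at every position before the regular
decision. Then each $V_t$ is $v$-Lipschitz, so $\kappa=(\cmax+v)/\cmin$, and
\eqref{eq:main} is polylogarithmic in $T$.

Some questions remain. We have not closed the logarithmic gap, and we do not
claim that the dependence on $L$ in the lead-time model is optimal. The lower
bound uses time-varying setup costs that forbid some sets of items, so it
leaves room for a better dependence on $d$ in narrower classes, such as
submodular setup costs. For general networks our result is statistical and does
not make the dynamic program tractable. Finally, the proof uses independence
across periods and uncensored demand samples.

\appendix

\section{Proofs of the auxiliary results}
\label{app:auxiliary}

\subsection{Condition numbers}
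\label{app:conditions}

\begin{proof}[Proof of Proposition~\ref{prop:conditions}]
In both models, never purchasing or shipping has finite expected cost, so
$J^*<\infty$.

Consider a network. Let $(q,f)$ be feasible at $x$ and lead to $y$, and let
$x'$ be another state. Scale down the rows of $f$ to obtain $f'\le f$ with
$\outf(f')_i=\min\{\outf(f)_i,(x_i')^+\}$. Then $(q,f')$ is feasible at $x'$
and costs no more than $(q,f)$. Let it lead to $y'$, and put
$\gamma:=\outf(f-f')$. If $\gamma_i>0$, then
$x_i-\outf(f)_i\ge0\ge x_i'-\outf(f')_i$. Hence, for every $i$,
\[
  \bigl|(x_i-\outf(f)_i)-(x_i'-\outf(f')_i)\bigr|=|x_i-x_i'|-\gamma_i.
\]
Also $\|\inflow(f-f')\|_1=\sum_i\gamma_i$. By \eqref{eq:network},
$\|y-y'\|_1\le\|x-x'\|_1$. It follows that the Lipschitz constant of $V_t$ is
at most that of $W_t$. By \eqref{eq:bellman} and induction, $W_t$ is
$(T-t+1)\cmax$-Lipschitz. This is (C1) with $M=T\cmax$.

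For two policies facing the same demands,
\[
  \cmin\|y_t-y_t'\|_1=\cmin\|x_{t+1}-x_{t+1}'\|_1
  \le c_t(x_{t+1})+c_t(x_{t+1}'),
\]
which gives (C2) with $m=\cmin$. Similarly,
\[
  \cmin\|D_t-D_t'\|_1\le c_t(y_t-D_t)+c_t(y_t-D_t').
\]
Since $y_t$ is independent of $(D_t,D_t')$, the right-hand side has expectation
at most $2J(\pi)$ for every $\pi$. This gives (C3).

In the lead-time model, the map from $x$ to $y$ is $1$-Lipschitz in $\ell_1$
for each fixed $q$. So (C1) and (C3) follow as before. Write
$y_t=(I_t,p_{t,1},\ldots,p_{t,L})$, and use primes for a second policy. The
argument above gives
$\cmin\sum_t\E\|I_t-I_t'\|_1\le J(\pi)+J(\pi')$. If $t+j>T$, then
$p_{t,j}=p_{t,j}'$. Otherwise
$p_{t,j}=I_{t+j}-\varsigma(I_{t+j-1}-D_{t+j-1})$, and hence
\[
  \|p_{t,j}-p_{t,j}'\|_1
  \le\|I_{t+j}-I_{t+j}'\|_1+\|I_{t+j-1}-I_{t+j-1}'\|_1.
\]
Summing over $t$ and $j$ proves (C2) with $m=\cmin/(2L+1)$.
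\end{proof}

\subsection{The cost identity}

By (C3), there is a deterministic point $z_t\in\cD$ with
\begin{equation}
  \E\|D_t-z_t\|\le2\bJ/m.
  \label{eq:center}
\end{equation}
Subtracting the constant $\hW_t(y-z_t)$ shows that, for every $y$,
\[
  \bigl|\E\hW_t(y-D_t)-\hU_t(y)\bigr|
  \le M\int\|z-z_t\|\,(P_t+\hP_t)(dz)=:b_t^*<\infty.
\]
In particular $|e_t|\le2b_t^*$, so $\cE<\infty$. Along the two trajectories,
\begin{align*}
  \E\bigl[k_t(\hx_t,\hy_t)+\hc_t(\hx_{t+1})+\hV_{t+1}(\hx_{t+1})\bigr]
  &\le\E\hV_t(\hx_t)+b_t^*,\\
  \E\bigl[k_t(x_t,y_t)+\hc_t(x_{t+1})+\hV_{t+1}(x_{t+1})\bigr]
  &\ge\E\hV_t(x_t)-b_t^*.
\end{align*}
All costs and values are nonnegative. Forward induction from
$\hV_1(x_1)<\infty$ in the first line proves integrability for $\hpi$. Backward
induction in the second line, with $\tJ(\pi)<\infty$, proves it for $\pi$.

The two relations in \eqref{eq:increments} follow directly from the
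definitions. Add them, take expectations, and sum over $t$. The left-hand side
becomes $\E[H_1-H_{T+1}]=0$, which proves \eqref{eq:identity}.

\subsection{The width bound}

We prove \eqref{eq:width} by treating distant and nearby decisions separately.

\emph{Distant decisions.}
Let $\psi_t(z):=\min\{\|z-z_t\|/r_+,1\}$. By \eqref{eq:center},
$P_t\psi_t\le\eta/\kappa$. The multiplicative Chernoff bound shows that
$\hP_t\psi_t>2\eta/\kappa$ has probability at most
\[
  \exp\bigl(-n\eta/(3\kappa)\bigr)\le\exp(-\ell)\le\frac{\delta}{2T}.
\]
Exclude these $T$ events. If $\|u-v\|\ge r_+$, then
\[
  |g_t^{u,v}(z)-g_t^{u,v}(z_t)|
  \le2M\min\{\|z-z_t\|,\|u-v\|\}
  \le2M\|u-v\|\,\psi_t(z).
\]
Integrating against $P_t+\hP_t$ gives
\begin{equation}
  |e_t|\le6\eta m\Delta_t
  \qquad\text{on }\{\Delta_t\ge r_+\}.
  \label{eq:far}
\end{equation}

\emph{Nearby decisions.}
Call $v\in\cX$ \emph{good for period $t$} if every $u\in\cX$ with
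$\|u-v\|<r_+$ satisfies
\begin{equation}
  \bigl|(P_t-\hP_t)g_t^{u,v}\bigr|
  \le\sqrt{\frac{2\ell\Var_{P_t}(g_t^{u,v})}{n}}
  +\frac{M\|u-v\|\ell}{n}+4Mr_-.
  \label{eq:good}
\end{equation}
By continuity it suffices to test $u$ in a countable dense subset of $\cX$, so
goodness is jointly measurable in $v$ and the samples.

Fix $v$ and condition on the samples of the periods after $t$. This fixes
$\hW_t$ and leaves the period-$t$ samples independent with law $P_t$. The set
of admissible $u$ contains an $r_-$-net with at most
$(1+2r_+/r_-)^d\le\Lambda^d$ points. We use Bernstein's inequality in the
following form \citep[Chapter~2]{boucheron2013}. If $|g-Pg|\le B$, then with
probability at least $1-2\exp(-\ell)$,
\[
  |(P-\hP)g|\le\sqrt{\frac{2\ell\Var_P(g)}{n}}+\frac{B\ell}{3n}.
\]
Taking $B=2M\|u-v\|$ gives \eqref{eq:good} without its last term at all net
points, except with probability $2\Lambda^d\exp(-\ell)=\delta/\Lambda$.

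Moving $u$ by at most $r_-$ changes $g_t^{u,v}$ by at most $Mr_-$ uniformly.
The left-hand side of \eqref{eq:good} then changes by at most $2Mr_-$. Since
$n\ge2\ell$, each of the first two terms on the right changes by at most
$Mr_-$. Thus a fixed $v$ fails to be good with probability at most
$\delta/\Lambda$.

The comparator's decision $y_t$ is independent of the samples. By Fubini's
theorem and Markov's inequality, with probability at least $1-\delta/2$,
\begin{equation}
  \sum_{t=1}^T\E\,\ind\{y_t\text{ is not good for period }t\}
  \le\frac{2T}{\Lambda}.
  \label{eq:bad}
\end{equation}

\emph{Summation.}
Suppose $\Delta_t<r_+$. If $y_t$ is good, then \eqref{eq:good} at $u=\hy_t$ and
the inequality $M\ell/n\le\eta m$ give
\[
  |e_t|\le\sqrt{\frac{2\ell}{n}}\,\sigma_t+\eta m\Delta_t+4Mr_-.
\]
The last terms sum to at most $4MTr_-=4\eta\bJ$. If $y_t$ is not good, we use
$|e_t|\le2Mr_+$. By \eqref{eq:bad}, these cases contribute at most
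$4MTr_+/\Lambda=\eta\bJ$ to $\cE$. Adding \eqref{eq:far} proves
\eqref{eq:width}, with total failure probability at most $\delta$. This
completes the proof of Proposition~\ref{prop:auxiliary}.

\section{Proof of the lower bound}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The first order will encode $k$ binary guesses. A rare demand tests one of
them, and a wrong guess triggers a large setup cost.

\emph{Separated sets.}
Let $w=\lfloor d/4\rfloor$ and
$1\le k\le k_{\max}:=\max\{1,\lfloor w/6\rfloor\}$. Note that
$k_{\max}\ge d/48$. By Hoeffding's inequality, a Hamming ball of radius $w/4$
contains at most a fraction $\exp(-w/8)$ of $\{0,1\}^w$. Greedy selection thus
gives at least $\lceil\exp(w/8)\rceil\ge2^k$ words at mutual distance at least
$w/4$. Appending to each word its complement gives $2^k\ge2k$ subsets of a
$2w$-element set. Each has size $w$, and any two distinct ones satisfy
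$|S\setminus S'|\ge w/4$.

Take two disjoint blocks $\mathcal I$ and $\mathcal I'$ of $2w$ items each.
Choose such sets $S_s\subset\mathcal I$ for $s\in\{\pm1\}^k$, and such sets
$Q_o\subset\mathcal I'$ for $o=(i,\theta)\in\{1,\ldots,k\}\times\{\pm1\}$. Add
a null outcome $o=0$ with $Q_0=\varnothing$.

\emph{Costs and demands.}
Put
\begin{gather*}
  p:=\frac1{\varrho(T-2)},
  \qquad
  \Gamma:=\frac{w}{4p},
  \qquad
  \alpha:=70\eps\le\frac12,\\
  \lambda(s,0):=0,
  \qquad
  \lambda\bigl(s,(i,\theta)\bigr):=\Gamma\,\ind\{s_i\ne\theta\}.
\end{gather*}
Let $F_1(S)=0$ if $S\subseteq S_s$ for some $s$, and $F_1(S)=\infty$ otherwise.
Let
\[
  F_2(S):=\min\bigl\{\lambda(s,o):
  S\subseteq(\mathcal I\setminus S_s)\cup Q_o\bigr\},
\]
with $\min\varnothing=\infty$. For $t\ge3$, every nonempty order has infinite
cost. These set functions are nondecreasing and vanish on the empty set.

Start from $x_1=0$. Let $D_1$ be the indicator vector of $Q_o$ for a random
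outcome $o$, let $D_2$ be the indicator vector of $\mathcal I$, and let later
demands vanish. For an unknown $\nu\in\{\pm1\}^k$, the law of $o$ is
\[
  P^\nu(0)=1-p,
  \qquad
  P^\nu(i,\theta)=\frac p{2k}(1+\alpha\theta\nu_i).
\]

\emph{Cost of a policy.}
A policy of finite cost has a first order $q$ supported in some $S_s$. Fix such
an $s$ by a deterministic rule. We claim that its total cost under outcome $o$
is at least
\begin{equation}
  w+\varrho|Q_o|+\lambda(s,o).
  \label{eq:scenario-cost}
\end{equation}
Let $(s',o')$ attain the minimum defining the setup cost of its second order.
An item $j\in S_{s'}$ is not ordered after period~1, so it costs at least
\[
  q_j+\varrho(T-1)(1-q_j)^+\ge1.
\]
If also $j\notin S_s$, it costs $\varrho(T-1)\ge1+1/p$. Each item of $Q_o$
costs $\varrho$ in period~1, and at least a further $1/p$ if it lies outside
$Q_{o'}$. So the cost is at least $w+\varrho|Q_o|+\lambda(s',o')$. This proves
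the claim if $o=0$ or $(s',o')=(s,o)$. In every other case, at least $w/4$
items pay the extra $1/p$, for a total of at least $\Gamma\ge\lambda(s,o)$.

Ordering one unit of each item of $S_s$, and then one unit of each item of
$(\mathcal I\setminus S_s)\cup Q_o$, attains \eqref{eq:scenario-cost}. The
least expected cost associated with $s$ is therefore
\[
  w+\varrho pw+\frac w8(1-\alpha)+\frac{\alpha w}{4k}\Ham(s,\nu),
\]
where $\Ham$ is the Hamming distance. The optimum is at $s=\nu$, and
$J^*\le17w/8$ because $\varrho p\le1$. A $(1+\eps)$-optimal policy must thus
satisfy
\begin{equation}
  \frac{\Ham(s,\nu)}{k}\le\frac{17\eps}{2\alpha}<\frac18.
  \label{eq:hamming}
\end{equation}

\emph{Testing.}
Only the first-period samples depend on $\nu$. If $\nu$ and $\nu'$ differ in
one coordinate, then
\[
  \mathrm{KL}\bigl(P^\nu\,\|\,P^{\nu'}\bigr)
  =\frac{p\alpha}{k}\log\frac{1+\alpha}{1-\alpha}
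  \le\frac{3p\alpha^2}{k}.
\]
By the Bretagnolle--Huber inequality, the two error probabilities of any test
between laws at divergence $a$ sum to at least $\frac12\exp(-a)$
\citep[Chapter~2]{tsybakov2009}. Apply this to each coordinate, as in Assouad's
method. For uniformly random $\nu$, the mean of $\Ham(s,\nu)/k$ is then at
least
\[
  \tfrac14\exp(-3np\alpha^2/k).
\]

For $k=k_{\max}$, \eqref{eq:hamming} bounds this mean by
$1/8+\delta\le3/16$. Hence
\[
  3np\alpha^2\ge\frac d{48}\log\frac43.
\]
For $k=1$, \eqref{eq:hamming} forces $s=\nu$, so the mean is at most $\delta$.
Hence
\[
  3np\alpha^2\ge\log\frac1{4\delta}\ge\frac12\log\frac1\delta.
\]
Since $1/p\ge\varrho T/3$ and $\alpha=70\eps$, averaging the two inequalities
proves the theorem.
\end{proof}

\end{document}
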